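# A Covariance Proof of the Error Bound for Kernel-Based Reinforcement Learning on Representative States

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel-based reinforcement learning (RL) can be accelerated by moving each sampled state to a nearby representative. Kveton and Theocharous (2012) bounded the resulting change in the value function. In this note, we prove their bound, with the same constants, in two displayed inequalities. The idea is to write the change in a kernel average as a covariance, so that normalized kernel weights never have to be compared. The proof is elementary and self-contained. It also avoids a kernel inequality that the original argument states without proof and that fails in general.

## Introduction

Large Markov decision processes (MDPs) are often solved from sampled transitions. Kernel-based RL (Ormoneit and Sen 2002) does this by local averaging, at a cost quadratic in the sample size. Kveton and Theocharous (2012) make the cost linear by averaging over a fixed set of representative states. Their main theorem, Proposition 2 in their paper, bounds the error of this approximation by a multiple of the largest distance that a state is moved.

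In this note, we give a simpler proof of that theorem in two steps. First, moving the samples reweights an average, and the effect of the reweighting is a covariance of two bounded quantities. Second, the two fixed-point equations give a linear inequality for the error.

We keep the setting of the original paper. First, the data are transitions $\{(\mathbf{x}_t,a_t,r_t,\mathbf{x}'_t)\}_{t=1}^n$, each listing a state, an action, a reward, and a successor. Second, the state space $\mathbf{X}$ carries an arbitrary metric $d$. Finally, its diameter is at most 1.

## Markov decision processes

We consider an MDP with finitely many actions and a discount factor $\gamma\in[0,1)$. For each action $a$, the set $\tau^a=\{t:a_t=a\}$ is nonempty. Kernel-based RL estimates the Bellman operator of the MDP by:

$$\mathcal{T}_\lambda U(\mathbf{x})=\max_a\sum_{t\in\tau^a}\lambda^a_{\mathbf{x}_t\mathbf{x}}\,[r_t+\gamma U(\mathbf{x}'_t)], \tag{1}$$

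where the weights sum to one over $\tau^a$ and satisfy:

$$\lambda^a_{\mathbf{x}_t\mathbf{x}}\propto K(\mathbf{x}_t,\mathbf{x}),\qquad K(\mathbf{y},\mathbf{x})=\exp\left[-\frac{d^2(\mathbf{y},\mathbf{x})}{2\sigma^2}\right]. \tag{2}$$

## Related work

The closest work is that of Kveton and Theocharous (2012), and we know of no other proof of their bound. Later analyses concern related statements. Barreto, Precup, and Pineau (2016) bound the error of a different approximation, based on stochastic factorization. Ávila Pires and Szepesvári (2016) bound policy loss in terms of model error for a class that contains both methods. Domingues *et al.* (2021) observe that the original bound is exponential in $1/\sigma^2$, and avoid this dependence in regret bounds for an online algorithm with representative states.

Our ingredients are classical. The covariance formula for the difference of two weighted averages is the selection identity of Price (1970), and Vaupel and Zhang (2012) state it in the form used here. Bounding such a covariance by the Cauchy–Schwarz inequality is familiar from ratio estimation (Hartley and Ross 1954). Comparing fixed points directly is standard in approximate dynamic programming (Whitt 1978). Our first step could also be deduced from the sharp comparison of total variation with Hilbert's projective metric (Cohen and Fausti 2023, Theorem 5.1). We assume none of these results. Our contribution is to observe that the covariance formula, applied from the weights with the smaller sum, yields exactly the constant of Kveton and Theocharous.

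## Kernel-based RL on representative states

Let $\xi$ send each state to a nearest point in a finite set $\mathcal{Z}\subseteq\mathbf{X}$. The operator of Kveton and Theocharous (2012) is:

$$\tilde{\mathcal{T}}_\lambda U(\mathbf{x})=\max_a\sum_{t\in\tau^a}\tilde\lambda^a_{\xi(\mathbf{x}_t)\mathbf{x}}\,[r_t+\gamma U(\xi(\mathbf{x}'_t))], \tag{3}$$

where the weights are proportional to $K(\xi(\mathbf{x}_t),\mathbf{x})$ and sum to one over $\tau^a$.

Averages and maxima are *non-expansive*: if each entry moves by at most $c$, so does the result. Hence both operators are $\gamma$-contractions on bounded functions. By Banach's theorem, $\mathcal{T}_\lambda$ and $\tilde{\mathcal{T}}_\lambda$ have unique bounded fixed points, which we call $V$ and $\tilde V$.

### Theoretical analysis

The constants have the same meaning as in the original proof:

- Every $\mathbf{x}_t$ and $\mathbf{x}'_t$ is within $d_{\max}$ of its representative.
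- Rewards and values satisfy $|r_t|\le r_{\max}$ and $|V|\le V_{\max}$.
- The function $V$ is $L_V$-Lipschitz. The original paper assumes this of all value functions.
- The kernel $K(\cdot,\mathbf{x})$ is $L_\sigma$-Lipschitz for every $\mathbf{x}$, and is at least $\Delta=\exp[-1/(2\sigma^2)]$ because $d\le1$.

Let $\eta=L_\sigma d_{\max}/\Delta$. Dividing the Lipschitz inequality for $K$ by $K(\mathbf{z},\mathbf{x})\ge\Delta$ gives:

$$\left|\frac{K(\mathbf{y},\mathbf{x})}{K(\mathbf{z},\mathbf{x})}-1\right|\le\eta\qquad\text{whenever } d(\mathbf{y},\mathbf{z})\le d_{\max}. \tag{4}$$

**Proposition 1** (Kveton and Theocharous 2012, Proposition 2)**.** *The fixed points satisfy:*

$$\|V-\tilde V\|_\infty\le\frac{d_{\max}}{1-\gamma}\left[\frac{L_\sigma}{\Delta}r_{\max}+\gamma\left(L_V+\frac{L_\sigma}{\Delta}V_{\max}\right)\right].$$

**Proof:** Let $q_t=r_t+\gamma V(\mathbf{x}'_t)$ and $M=r_{\max}+\gamma V_{\max}$, so that $|q_t|\le M$. Fix $\mathbf{x}$. Let $m_a$ and $\tilde m_a$ be the averages of $q$ over $\tau^a$ with weights proportional to $K(\mathbf{x}_t,\mathbf{x})$ and $K(\xi(\mathbf{x}_t),\mathbf{x})$, respectively.

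First, fix $a$ and name these two vectors of kernel values $u$ and $v$, ordered so that $\sum_t u_t\le\sum_t v_t$. Let $\mathbb{E}$ denote the $u$-weighted average and let $\rho_t=v_t/u_t$. Then $\mathbb{E}\rho=\sum_t v_t/\sum_t u_t\ge1$, and $|\rho_t-1|\le\eta$ by Equation 4. The two averages are $\mathbb{E}q$ and $\mathbb{E}[\rho q]/\mathbb{E}\rho$, so the Cauchy–Schwarz inequality gives:

$$|m_a-\tilde m_a|=\frac{\big|\mathbb{E}[(\rho-1)(q-\mathbb{E}q)]\big|}{\mathbb{E}\rho}\le\eta\sqrt{\mathbb{E}[q^2]-(\mathbb{E}q)^2}\le\eta M. \tag{5}$$

Second, $V(\mathbf{x})=\max_a m_a$, while $\tilde V(\mathbf{x})$ is obtained from $\max_a\tilde m_a$ by replacing each $V(\mathbf{x}'_t)$ with $\tilde V(\xi(\mathbf{x}'_t))$. These two values differ by at most $L_Vd_{\max}+\|V-\tilde V\|_\infty$. Since averages and maxima are non-expansive and $\mathbf{x}$ is arbitrary:

$$\|V-\tilde V\|_\infty\le\eta M+\gamma\left(L_Vd_{\max}+\|V-\tilde V\|_\infty\right). \tag{6}$$

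Solving for $\|V-\tilde V\|_\infty$ gives the claim. ■

### Comparison to the original proof

The original proof runs a recursion over the iterates of both operators, splits the one-step error into reward and value terms, splits each again for Hölder's inequality, and estimates six norms. Some of this can be trimmed routinely, by working at the fixed points and keeping $r_t+\gamma V(\mathbf{x}'_t)$ together. The trimmed proof still needs the estimate:

$$\sum_{t\in\tau^a}\big|\tilde\lambda^a_{\xi(\mathbf{x}_t)\mathbf{x}}-\lambda^a_{\mathbf{x}_t\mathbf{x}}\big|\le\eta. \tag{7}$$

This is the difficult step, because the two kernels have different normalizing constants. The original paper obtains it by asserting that term $t$ is at most $L_\sigma d(\mathbf{x}_t,\xi(\mathbf{x}_t))/(\Delta|\tau^a|)$. Our first example below shows that this assertion can fail.

The obvious repair bounds the changes in the numerator and the denominator separately. Each contributes $\eta$, so the repair gives $2\eta$ and a weaker theorem. A complete proof along the original lines therefore needs an additional lemma on normalized weights, such as a sharp Lipschitz bound for the softmax map.

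Equation 5 replaces that lemma together with the Hölder argument. Centering $q$ accounts for the change of normalization exactly, and the order of $u$ and $v$ lets us discard the denominator. Equation 7 is itself true, as the computation in Equation 5 shows when $q$ is the vector of signs of the weight differences, but we never need it.

### Practical issues

In applications, $L_V$ may be unknown and $1/\Delta$ may be very large. The same proof removes both quantities. This result is not needed for Proposition 1.

**Proposition 2.** *With no Lipschitz assumption on $V$, the fixed points satisfy:*

$$\|V-\tilde V\|_\infty\le\frac{(1+\gamma)\,r_{\max}}{(1-\gamma)^2}\left(\exp\left[\frac{d_{\max}}{\sigma^2}\right]-1\right).$$

**Proof:** First, if $d(\mathbf{y},\mathbf{z})\le d_{\max}$, the triangle inequality and $d\le1$ give $|d^2(\mathbf{y},\mathbf{x})-d^2(\mathbf{z},\mathbf{x})|\le2d_{\max}$. So Equation 4 also holds with $\eta=\exp[d_{\max}/\sigma^2]-1$.

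Second, $K$ is symmetric, so the argument for Equation 5 also applies to the weights $K(\mathbf{x}_s,\mathbf{x}'_t)$ and $K(\mathbf{x}_s,\xi(\mathbf{x}'_t))$, indexed by $s\in\tau^a$. Maximizing over $a$ gives $|V(\mathbf{x}'_t)-V(\xi(\mathbf{x}'_t))|\le\eta M$. Hence $\eta M$ can replace $L_Vd_{\max}$ in Equation 6, and the error is at most $(1+\gamma)\eta M/(1-\gamma)$.

Finally, Equation 1 gives $\|V\|_\infty\le r_{\max}+\gamma\|V\|_\infty$, so we may take $V_{\max}=M=r_{\max}/(1-\gamma)$. ■

## Examples

We give two examples. The first refutes the termwise kernel inequality. The second shows that Proposition 1 has no spare constant factor. Both have $\mathbf{X}=[0,1]$, one action, and two samples.

### The termwise inequality

Let $\mathbf{x}_1=0$, $\mathbf{x}_2=1$, and $\mathcal{Z}=\{0\}$. The first sample is its own representative, so the termwise inequality says that its weight cannot change. However, at $\mathbf{x}=0$ this weight is $1/(1+\Delta)$ in Equation 1 and $1/2$ in Equation 3, and $\Delta<1$.

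### Tightness of the bound

Let $\sigma=1$, so that $L_\sigma=\Delta=\exp[-1/2]$. Fix $\gamma$, let $0<h<1/3$, and set:

$$\mathbf{x}_1=1-2h,\quad \mathbf{x}_2=1-h,\quad r_1=1,\quad r_2=-1,\quad \mathbf{x}'_1=\mathbf{x}'_2=0.$$

With $\mathcal{Z}=\{0,\,1-3h,\,1\}$, we have $\xi(\mathbf{x}_1)=1-3h$, $\xi(\mathbf{x}_2)=1$, and $d_{\max}=h$. The fixed-point equations become:

$$V(\mathbf{x})=\tanh\frac{h(2-3h-2\mathbf{x})}{4}+\gamma V(0),\qquad \tilde V(\mathbf{x})=\tanh\frac{3h(2-3h-2\mathbf{x})}{4}+\gamma\tilde V(0).$$

Thus $\tilde V(0)-V(0)=h/(1-\gamma)+O(h^2)$. We may take $r_{\max}=1$ and both $V_{\max}$ and $L_V$ of order $h$, so the bound in Proposition 1 is also $h/(1-\gamma)+O(h^2)$. The ratio of the error to the bound tends to 1 as $h\to0$.

## Conclusions

We have proved the error bound of Kveton and Theocharous (2012) at full strength from one covariance identity and one use of the Cauchy–Schwarz inequality. The proof of Proposition 1 uses the kernel only through its positivity and Equation 4. It therefore applies unchanged to any Lipschitz kernel with a positive lower bound.

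## References

Ávila Pires, B., and Szepesvári, C. 2016. Policy error bounds for model-based reinforcement learning with factored linear models. In *Proceedings of the 29th Conference on Learning Theory*. arXiv:1602.06346.

Barreto, A.; Precup, D.; and Pineau, J. 2016. Practical kernel-based reinforcement learning. *Journal of Machine Learning Research* 17:1–70.

Cohen, S. N., and Fausti, E. 2023. Hyperbolic contractivity and the Hilbert metric on probability measures. arXiv:2309.02413.

Domingues, O. D.; Ménard, P.; Pirotta, M.; Kaufmann, E.; and Valko, M. 2021. A kernel-based approach to non-stationary reinforcement learning in metric spaces. In *Proceedings of the 24th International Conference on Artificial Intelligence and Statistics*. arXiv:2007.05078.

Hartley, H. O., and Ross, A. 1954. Unbiased ratio estimators. *Nature* 174:270–271.

Kveton, B., and Theocharous, G. 2012. Kernel-based reinforcement learning on representative states. In *Proceedings of the 26th AAAI Conference on Artificial Intelligence*.

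Ormoneit, D., and Sen, S. 2002. Kernel-based reinforcement learning. *Machine Learning* 49:161–178.

Price, G. R. 1970. Selection and covariance. *Nature* 227:520–521.

Vaupel, J. W., and Zhang, Z. 2012. The difference between alternative averages. *Demographic Research* 27:419–428.

Whitt, W. 1978. Approximations of dynamic programs, I. *Mathematics of Operations Research* 3(3):231–243.
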